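# Oracle-Width Confidence Intervals for Heavy-Tailed Multi-Group Mean Estimation: A Sharp Threshold and the Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to split $T$ samples among $G$ distributions so that the widest confidence interval for their means is as short as possible. Each interval must be *honest*: it must cover with probability at least $1-\delta$ in finite samples. We assume only that at most a fraction $\rho$ of each variance lies beyond $M$ standard deviations. On this class the variances cannot be estimated uniformly, and the central limit theorem does not hold uniformly.

Nevertheless, honest intervals asymptotically attain the width of a Gaussian oracle that knows all the variances whenever
$$\rho<\rho_\star:=\frac{\delta}{\delta+z\phi(z)},\qquad z=\Phi^{-1}(1-\delta/2).$$
For $\rho>\rho_\star$ and large $M$ they cannot. At the 95% level, $\rho_\star\approx0.304$. For small $\rho$ we also find the minimax excess squared width. It has order $GM^2T^{-2}\log(T/(GM^2))$ times the total variance, and three rounds of sampling are necessary and sufficient to attain it. This covers hypercontractive distributions with any number $k>2$ of moments. For these, the best known regret, measured by a variance surrogate for the width, is $\tilde O(T^{-3/2})$ when $k\ge4$ and approaches $T^{-1}$ as $k\downarrow2$.

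## 1 INTRODUCTION

In multi-group mean estimation, an agent samples adaptively from $G$ distributions and wants to learn all their means equally well. Antos et al. [2008] and Carpentier et al. [2011] measured the largest mean squared error and obtained regret $\tilde O(T^{-3/2})$ for light tails. Aznag et al. [2025, 2026] and Pandey and Kumar use the criterion $\max_i\sigma_i^2/n_i$, where $n_i$ is the number of pulls of arm $i$. This is a surrogate for the squared width of the widest confidence interval.

Pandey and Kumar brought heavy tails into the problem. For $(k,C_k)$-hypercontractive rewards, their three-round explore-refine-commit policy has surrogate regret $\tilde O(T^{-1-p_k})$, where $p_k=\min\{1-2/k,\,1/2\}$. The rate deteriorates as $k\downarrow2$ because the variances become hard to estimate. Actual confidence intervals appear harder still, since the normal approximation deteriorates too.

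Even for one distribution, honest intervals are delicate. Without assumptions they are necessarily trivial [Bahadur and Savage, 1956]. Honest intervals with asymptotically Gaussian width are known in three settings:

- bounded data [Romano and Wolf, 2000; Austern and Mackey, 2022];
- bounded kurtosis [Derumigny et al., 2025];
- a known bound on a central moment of order $k>2$, even under martingale dependence [Ramdas and Martinez-Taboada, 2026].

The last assumption is not scale-free and is incomparable with ours. Among scale-free conditions, the standard one for uniform validity of Student's interval is uniform square integrability [Romano, 2004], which requires $\rho\to0$ as $M\to\infty$.

We work with the intervals themselves. Our contributions are as follows.

1. **A sharp threshold.** Honesty and oracle width are compatible when $\rho<\rho_\star$, and incompatible for large $M$ when $\rho>\rho_\star$ (Theorems 2 and 3). Thus neither uniform square integrability nor uniformly consistent variance estimation is needed.
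2. **The optimal regret.** For every $k>2$, the minimax regret over $(k,C_k)$-hypercontractive arms has order $\|\Sigma\|_2^2\,GKT^{-2}\log\frac{T}{GK}$, where $K=C_k^{2k/(k-2)}$ and $\|\Sigma\|_2^2$ is the total variance (Theorems 1 and 4). Up to logarithms, this is the *lower-order* term in the bound of Pandey and Kumar.
3. **Rounds and criteria.** Two rounds force regret $\Omega(T^{-3/2})$ (Theorem 5). The surrogate cannot attain our rate (Proposition 1).

To our knowledge, the threshold and the upper bound are new even for $G=1$. There, Theorem 1 gives an honest interval with expected half-width at most $z\sigma T^{-1/2}(1+O(T^{-1}\log T))$ under a standardized $2+\epsilon$ moment bound. For $\epsilon\le1$, the Berry–Esseen error under this assumption has order $T^{-\epsilon/2}$.

| Paper | Rewards | Criterion | Regret | Lower bound |
|---|---|---|---|---|
| Carpentier et al. [2011] | Subgaussian | Mean squared error | $\tilde O(T^{-3/2})$ | none |
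| Aznag et al. [2025, 2026] | Gaussian, exponential | Surrogate | $\tilde O(T^{-3/2})$ | $\Omega(T^{-3/2})$ |
| Pandey and Kumar | Hypercontractive | Surrogate | $\tilde O(T^{-1-p_k})$ | $\Omega(T^{-3/2})$ |
| This work | Hypercontractive, or small $\rho$ | Honest width | $O(T^{-2}\log T)$ | $\Omega(T^{-2}\log T)$ |

Table 1: Dependence on $T$. The criteria differ between rows.

Section 2 defines the problem and Section 3 gives our estimators. Sections 4 and 5 state the upper and lower bounds, and Section 6 explains the main argument. Full proofs are in the appendices.

## 2 PROBLEM SETUP AND PRELIMINARIES

**Notation.** $Z$ is a standard Gaussian with density $\phi$ and distribution function $\Phi$. We fix $\delta\in(0,1/10]$ and set
$$z=\Phi^{-1}(1-\delta/2),\qquad y_\star=\frac{\delta}{z\phi(z)},\qquad \rho_\star=\frac{y_\star}{1+y_\star}.$$
Mills' ratio is decreasing, so $y_\star<3/5$ and $\rho_\star<3/8$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\delta$. We write $\mathrm{clip}(x,I)$ for the point of the interval $I$ nearest to $x$, and set $0/0=0$.

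**Problem Setup.** Arm $i\in[G]$ has distribution $\mathcal D_i$, mean $\mu_i$ and variance $\sigma_i^2\in(0,\infty)$. Let $\Sigma=(\sigma_1,\dots,\sigma_G)$. A policy $\pi$, which may be randomized, makes at most $T$ pulls, $n_i$ of them on arm $i$. It returns centers $\hat\mu_i$ and a common half-width $W$. It is **honest** for a class $\mathcal P$ if
$$\mathbb P(|\hat\mu_i-\mu_i|\le W)\ge1-\delta\quad\text{for every }i\text{ and every instance in }\mathcal P^G.$$
A *round* is a batch of pulls chosen using only earlier rounds and internal randomness.

**Objective.** With Gaussian arms and known variances, the allocation $n_i\propto\sigma_i^2$ gives $W^2=z^2\|\Sigma\|_2^2/T$. We therefore define the regret and the worst-case relative regret by
$$\mathrm{Reg}(\pi)=\frac{\mathbb E[W^2]}{z^2}-\frac{\|\Sigma\|_2^2}{T},\qquad r(\pi)=\sup_{\mathcal P^G}\frac{\mathrm{Reg}(\pi)}{\|\Sigma\|_2^2/T}.$$
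Following Romano and Wolf [2000], we call a sequence of policies **efficient** at a fixed instance if $\sqrt T\,W\le z\|\Sigma\|_2+o_{\mathbb P}(1)$ as $T\to\infty$.

**Distributional Assumptions.**

**Definition 1** (Tail fraction). For $M\ge2$ and $\rho\in(0,1)$, the class $\mathcal P(M,\rho)$ consists of the distributions with
$$\mathbb E\big[(X-\mu)^2\,\mathbb 1\{|X-\mu|>M\sigma\}\big]\le\rho\sigma^2 .$$

**Definition 2** (Hypercontractivity). For $k>2$, the class $\mathcal H(k,C_k)$ consists of the distributions with $\|X-\mu\|_k\le C_k\sigma$. We write $K=C_k^{2k/(k-2)}$.

By Markov's inequality,
$$\mathcal H(k,C_k)\subseteq\mathcal P(M,\rho)\quad\text{whenever } M^2\ge\rho^{-2/(k-2)}K.\tag{1}$$

## 3 VARIANCE ESTIMATORS

Set $\varepsilon=GM^2/T$ and $L=\log(1/\varepsilon)$, and assume $L\ge2$.

Our first estimator is a median of means. Let $B$ be the least odd integer with $B\ge3L$, and draw $B$ blocks of $\lceil70M^2\rceil$ pairs $(X,X')$. Let $a$ be the median of the block means. Let $s^2$ be the median of the block averages of $(X-X')^2/2$. This uses at most $600M^2L$ samples.

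**Lemma 1** (Coarse estimates). *Let $\mathcal D\in\mathcal P(M,3/8)$, and let $\mathcal E$ be the event that $|a-\mu|\le\sigma$ and $\sigma^2/4\le s^2\le8\sigma^2$. Then $\mathbb P(\mathcal E^c)\le3\varepsilon$ and $\mathbb E[s^2\mathbb 1_{\mathcal E^c}]\le32\varepsilon\sigma^2$.*

We estimate the variance from clipped rewards $U$. We estimate the mean from the further contraction
$$\psi(U)=U-\frac{U^3}{3b^2},\qquad |U|\le b,\tag{2}$$
which is a rescaling of the influence function of Catoni and Giulini [2017].

**Lemma 2** (Variance saved and bias incurred). *Let $X\sim\mathcal D\in\mathcal P(M,\rho)$ have mean $0$ and variance $1$. Let $|a|\le1$, $b>0$ and $U=\mathrm{clip}(X-a,[-b,b])$. Put $\kappa=\mathbb E(U-U')^4$, where $U'$ is an independent copy of $U$. Then*
$$\mathrm{Var}\,\psi(U)+\frac{\kappa}{24b^2}\le\mathrm{Var}\,U\le1,\qquad\big(a+\mathbb E\psi(U)\big)^2\le\frac{C(M^2+\rho\kappa)}{b^4}.$$

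The idea that down-weighting outliers pays for its bias through reduced variance is central to Lee and Valiant [2022]. We make the reduction pay for the error of the normal approximation as well.

## 4 ALGORITHMS

Our algorithms follow the three-phase outline of Pandey and Kumar. Three-stage sampling goes back to Hall [1981], and ignoring the last stage when estimating the variance goes back to Stein [1945].

There are two tuning constants, $\eta\in(0,1)$ and $A\ge600/\eta^2$. Put $\ell=\lceil AM^2L\rceil$ and $T'=T-6G\ell$. We require
$$L\ge2\qquad\text{and}\qquad T\ge12G\ell.\tag{3}$$
Both hold once $T/(GM^2)$ exceeds a constant depending on $A$.

### 4.1 SMALL TAIL FRACTIONS AND HYPERCONTRACTIVE DISTRIBUTIONS

**Algorithm 1.**

1. **Explore.** For each arm compute the estimates $(a_i,s_i)$ of Lemma 1. These rewards are not used again.
2. **Refine.** Set
$$\lambda_i=\frac{s_i^2}{\sum_js_j^2},\qquad m_i=2\big(\lfloor2^{-10}\lambda_iT'\rfloor+\ell\big),\qquad b_i=\eta s_i\sqrt{m_i}.$$
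From now on, record the $j$th new reward of arm $i$ as $U_{i,j}=\mathrm{clip}(X_{i,j}-a_i,[-b_i,b_i])$. Pull arm $i$ exactly $m_i$ times and set
$$\hat v_i=\frac1{m_i}\sum_{j\le m_i/2}(U_{i,2j-1}-U_{i,2j})^2,\qquad\tilde v_i=\mathrm{clip}\big(\hat v_i,[s_i^2/32,\,8s_i^2]\big).$$
3. **Commit.** Set $\tilde\lambda_i=\tilde v_i/\sum_j\tilde v_j$ and $N_i=\lceil\tilde\lambda_iT'\rceil+4\ell$. Pull arm $i$ another $N_i-m_i$ times.
4. **Output.** With $\psi_i$ given by (2) for $b=b_i$, return
$$\hat\mu_i=a_i+\frac1{N_i}\Big(\sum_{j\le N_i}\psi_i(U_{i,j})+5Ms_i\zeta_i\Big),\qquad W^2=z^2\Big(1+\frac{G\ell}T\Big)\frac{\sum_j\tilde v_j}{T'}.$$

The $\zeta_i$ are independent, with density $\frac3{8\pi}\big(\frac{\sin(x/4)}{x/4}\big)^4$. This classical kernel has variance $12$, and its characteristic function vanishes outside $[-1,1]$. The added noise removes lattice effects.

**Theorem 1.** *There are $\rho_0,\eta,A>0$, depending only on $\delta$, such that the following holds. For all $G\ge1$, $M\ge2$ and $T$ satisfying (3), Algorithm 1 is honest for $\mathcal P(M,\rho_0)$. On every instance of that class,*
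$$\mathrm{Reg}\le C\,\frac{\|\Sigma\|_2^2\,GM^2}{T^2}\log\frac T{GM^2}.$$

By (1), the same bound holds on $\mathcal H(k,C_k)$ for every $k>2$, with $K$ in place of $M^2$ and constants depending on $(k,\delta)$. It does not involve the smallest variance.

### 4.2 TAIL FRACTIONS UP TO THE THRESHOLD

For larger $\rho$, our bound on the bias of $\psi$ is no longer covered by the variance saved. We then use outliers as a warning instead.

**Algorithm 2.** Run Algorithm 1 with $\psi_i(U)=U$. Independently *flag* each reward of rounds 2 and 3 with probability $(U_{i,j}/b_i)^4$. If any reward is flagged, or if (3) fails, return $W=\infty$.

**Theorem 2.** *Let $\rho<\rho_\star$. There are $\eta$ and $A$, depending only on $(\delta,\rho)$, such that Algorithm 2 is honest for $\mathcal P(M,\rho)$ for all $G$, $M$ and $T$. It is efficient at every instance of that class.*

## 5 LOWER BOUNDS

We first show that $\rho_\star$ cannot be increased.

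**Theorem 3.** *Let $G\ge1$ and $\rho>\rho_\star+\mathbb E[Z^2\mathbb 1\{|Z|>M\}]$. No sequence of policies that are honest for $\mathcal P(M,\rho)$ is efficient at all Gaussian instances.*

The next theorem matches Theorem 1, including the logarithm. It applies to fully sequential policies with arbitrary estimators.

**Theorem 4.** *For each $k>2$ there are $c,C>0$, depending on $(k,\delta)$, such that the following holds. If $G\ge2$, $K\ge C$ and $T\ge CGK$, then every policy that is honest for $\mathcal H(k,C_k)$ has*
$$r(\pi)\ge c\,\frac{GK}T\log\frac T{GK}.$$

By (1) with $k=4$, the bound also holds on $\mathcal P(M,\rho)$ with $K=\rho M^2$. So for $G\ge2$, fixed $\rho\le\rho_0$ and large $M$, Theorem 1 is optimal in $G$, $M$ and $T$ simultaneously.

**Theorem 5.** *Let $G\ge2$ and $T\ge CG$. Every two-round policy that is honest for the class of Gaussians has $r(\pi)\ge c\sqrt{G/T}$.*

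Finally, the surrogate behaves differently from the width that it represents.

**Proposition 1.** *Let $G=2$. For every policy, the supremum of $\mathbb E[\max_i\sigma_i^2/n_i]-\|\Sigma\|_2^2/T$ is at least $T^{-2+2/k}/10$ over $\mathcal H(k,2)$. If $T\ge1/\rho$, it is at least $\rho/(10T)$ over $\mathcal P(M,\rho)$.*

## 6 PROOF SKETCH OF THE UPPER BOUNDS

Clipping does not increase variance, so the bound on $\mathbb E[W^2]$ is short. The work lies in proving coverage.

Fix an arm of unit variance, and let $m=m_i$. Three effects perturb its Gaussian coverage: skewness, the error in $\hat v_i$, and bias. The first two have size $h\asymp\sqrt{(\kappa+M^2)/m}$, which need not tend to zero. For a two-sided interval, the first-order contributions cancel by parity, as in classical Edgeworth theory [Hall, 1992]. The remaining loss is $O(h^2+\beta_0^2)$, where $\beta_0$ is the bias measured in standard errors.

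Let $q=\kappa/(24b^2)$. Apart from terms of order $M^2/m$, we have $h^2\lesssim\eta^2q$ and, by Lemma 2, $\beta_0^2\lesssim\rho q/\eta^2$. The same lemma shows that $\mathbb E\hat v_i$ exceeds the variance of $\psi(U)$ by at least $q$, which adds coverage of order $q$. When $\rho\ll\eta^2\ll1$, this gain exceeds both losses for every value of $\kappa$. The extra $4\ell$ pulls cover the terms of order $M^2/m$.

For Algorithm 2, let $\theta$ be the expected number of flags. No flag appears with probability about $e^{-\theta}$. On that event, the bias is at most about $\sqrt{y\theta}$ standard errors, where $y=\rho/(1-\rho)$. The miscoverage is then about $e^{-\theta}\,\mathbb P(|Z+\sqrt{y\theta}|>z)$. This is at most $\delta$ for all $\theta$ exactly when $y\le y_\star$.

## 7 CONCLUSION

Heavy tails make variances hard to estimate, but this difficulty need not carry over to confidence intervals. Oracle width remains attainable up to an explicit tail fraction, and the optimal regret has the same order in $T$ for every $k>2$.

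Our policies are randomized and our constants are large. Coverage is per arm. Replacing $\delta$ by $\delta/G$ gives simultaneous coverage, but we have not optimized the dependence on $\delta$. The minimax regret for $\rho_0<\rho<\rho_\star$, the boundary case $\rho=\rho_\star$, and the need for the logarithm when $G=1$ remain open.

---

# Supplementary Material

Appendix A proves the lemmas of Section 3. Appendix B gives three facts about normal approximation. Appendices C and D prove the upper and lower bounds.

## A VARIANCE ESTIMATION

Normalize $\mu=0$ and $\sigma=1$, and call $\{|X|\le M\}$ the *bulk*. For independent copies $X,X'$, let
$$V=\tfrac12(X-X')^2\,\mathbb 1\{|X|\le M,\ |X'|\le M\}\in[0,2M^2].$$
Definition 1 gives $\mathbb P(|X|>M)\le\rho/M^2$ and $|\mathbb E[X\mathbb 1\{|X|\le M\}]|\le\rho/M$. Hence, for $\rho\le3/8$,
$$\mathbb EV\ge\Big(1-\frac\rho{M^2}\Big)(1-\rho)-\frac{\rho^2}{M^2}=1-\rho-\frac\rho{M^2}\ge\frac{17}{32}.\tag{4}$$
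By the multiplicative Chernoff bound, the average $\bar V_n$ of $n$ independent copies satisfies
$$\mathbb P(\bar V_n\le1/4)\le e^{-n/(32M^2)}.\tag{5}$$

*Proof of Lemma 1.* For a single block, each of the following events has probability at most $1/8$:

- its mean lies outside $[-1,1]$, by Chebyshev's inequality;
- its variance estimate exceeds $8$, by Markov's inequality;
- its variance estimate is below $1/4$, by (5).

An event of probability $p$ occurs in at least half of the blocks with probability at most $(4p)^{B/2}$. Since $2^{-B/2}\le\varepsilon$, we get $\mathbb P(\mathcal E^c)\le3\varepsilon$. The same argument gives $\mathbb P(s^2>x)\le(4/x)^{B/2}$. Therefore
$$\mathbb E[s^2\mathbb 1_{\mathcal E^c}]\le24\varepsilon+\int_8^\infty(4/x)^{B/2}\,dx\le32\varepsilon.\qquad\square$$

*Proof of Lemma 2.* Clipping is $1$-Lipschitz, so $\mathrm{Var}\,U\le1$. Next,
$$\psi(U)-\psi(U')=(U-U')\Big(1-\frac{U^2+UU'+U'^2}{3b^2}\Big).\tag{6}$$
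The last factor lies in $[0,1]$ and is at most $1-(U-U')^2/(12b^2)$. So its square has the same upper bound. Squaring (6) and taking half the expectation gives the first claim.

Let $Y=X-a$. Checking the cases $|Y|\le b$ and $|Y|>b$ shows that $|Y-\psi(U)|\le|Y|U^2/b^2$. We have $|Y|\le2M$ on the bulk and $|Y|\le2|X|$ off it. Also $\mathbb EU^2\le\mathbb EY^2\le2$. By Cauchy–Schwarz,
$$|a+\mathbb E\psi(U)|=|\mathbb E[Y-\psi(U)]|\le b^{-2}\Big(4M+2\sqrt{\rho\,\mathbb EU^4}\Big).$$
Finally, $\mathbb EU^4\le8\,\mathbb E(U-\mathbb EU)^4+8(\mathbb EU)^4\le8\kappa+32$. $\square$

## B NORMAL APPROXIMATION

Let $\xi_1,\xi_2,\dots$ be i.i.d. with mean $0$, variance $1$, third moment $\gamma$ and fourth moment $\mu_4<\infty$. Then $|\gamma|\le\mathbb E|\xi_1|^3\le\sqrt{\mu_4}$ and $\mu_4\ge1$. Define
$$\Phi_\gamma(x)=\Phi(x)+\tfrac\gamma6(1-x^2)\phi(x).$$
The first two lemmas use the classical methods of Esseen and Lindeberg. We prove them because we need errors that are linear in $\mu_4$.

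**Lemma 3.** *Let $\nu\ge1$. Suppose the characteristic function $\chi$ of $\xi_1$ satisfies $|\chi(y)|\le e^{-y^2/12}$ for $|y|\le1/\nu$. Let $R=n^{-1/2}(\xi_1+\dots+\xi_n+\nu\zeta)$, with $\zeta$ independent and distributed as in Algorithm 1. Then*
$$\sup_x\big|\mathbb P(R\le x)-\Phi_{\gamma/\sqrt n}(x)\big|\le C(\mu_4+\nu^2)/n.$$

*Proof.* The left side is at most $1+\sqrt{\mu_4/n}$, so we may assume $n\ge4(\mu_4+\nu^2)$. Let $f$ be the characteristic function of $R$. The Fourier–Stieltjes transform of $\Phi_{\gamma/\sqrt n}$ is
$$\tilde f(y)=e^{-y^2/2}\Big(1+\frac{\gamma(\mathrm iy)^3}{6\sqrt n}\Big).$$
Esseen's smoothing inequality [Feller, 1971, XVI.3], with the cutoff sent to infinity, bounds the left side by $\pi^{-1}\int|f(y)-\tilde f(y)|\,|y|^{-1}dy$. So it suffices to prove
$$|f(y)-\tilde f(y)|\le C\,\frac{\mu_4+\nu^2}n\,(y^2+y^6)\,e^{-y^2/24}.\tag{7}$$

If $|y|>\sqrt n/\nu$, then $f(y)=0$ and $1\le\nu^2y^2/n$, so (7) holds.

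Otherwise put $u=\chi(y/\sqrt n)$ and $u_0=e^{-y^2/(2n)}$. Both have modulus at most $e^{-y^2/(12n)}$. Taylor's theorem gives
$$|u-u_0|\le\frac{C\sqrt{\mu_4}\,|y|^3}{n^{3/2}},\qquad\Big|u-u_0-\frac{\gamma(\mathrm iy)^3}{6n^{3/2}}\Big|\le\frac{C\mu_4y^4}{n^2},$$
$$|u^n-u_0^n-nu_0^{n-1}(u-u_0)|\le n^2|u-u_0|^2e^{-y^2/24}.$$
Together with $1-u_0\le y^2/n$, these show that $|u^n-\tilde f(y)|$ is at most the right side of (7). Finally, $|f(y)-u^n|\le6\nu^2y^2|u|^n/n$, because $\zeta$ has mean $0$ and variance $12$. $\square$

**Lemma 4.** *Let $m$ be even, and let the triples $(\xi_{2j-1},\xi_{2j},d_j)$ be i.i.d. with $\mathbb Ed_1=0$. Suppose $\max\{\mu_4,\mathbb Ed_1^2\}\le mh^2$. Put $S=m^{-1/2}\sum_{j\le m}\xi_j$ and $D=\frac2m\sum_{j\le m/2}d_j$. If $f$ and its first six derivatives are bounded by $1$, then*
$$|\mathbb Ef(S)-\mathbb Ef(Z)|\le Ch\big(h+|\mathbb Ef'''(Z)|\big),\qquad|\mathbb E[Df(S)]|\le Ch\big(h+|\mathbb Ef'(Z)|\big).$$

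*Proof.* Call $H$ a *hybrid* if it arises from $S$ by deleting at most two of the $\xi_j$ and replacing some others by independent standard Gaussians. Replace the remaining $\xi_j$ one at a time, using a third-order Taylor remainder, and then add Gaussians in place of the deleted terms. This gives
$$|\mathbb Ef^{(l)}(H)-\mathbb Ef^{(l)}(Z)|\le C\big(\sqrt{\mu_4/m}+1/m\big)\le Ch\qquad(l\le3).\tag{8}$$

Now pass from $S$ to $Z$ using a fourth-order remainder. The $j$th replacement contributes $\frac\gamma{6m^{3/2}}\mathbb Ef'''(H_j)+O(h^2/m)$ for a hybrid $H_j$. Summing over $j$ and applying (8) gives the first claim.

For the second claim, write $S=H+e$ with $e=(\xi_1+\xi_2)/\sqrt m$. By symmetry and the independence of $H$ from $(d_1,e)$,
$$\mathbb E[Df(S)]=\mathbb E[d_1f(H+e)]=\mathbb E[d_1e]\,\mathbb Ef'(H)+O\big(\mathbb E[|d_1|e^2]\big).$$
Cauchy–Schwarz gives $|\mathbb E[d_1e]|\le\sqrt2h$ and $\mathbb E[|d_1|e^2]\le4h^2$. Apply (8) again. $\square$

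**Lemma 5.** *For every real $x$, $\ \mathbb P(|Z+x|>z)\le\delta\,e^{x^2/y_\star}$.*

*Proof.* Let $I_j=\mathbb E[Z^{2j}\mathbb 1\{|Z|>z\}]$. Integration by parts and the bound $I_{j-1}\ge z^{2j-2}\delta$ give
$$I_j=(2j-1)I_{j-1}+2z^{2j-1}\phi(z)\le(2j-1)(1+2/y_\star)I_{j-1}.$$
Hence $I_j\le\delta\,(2j-1)!!\,(1+2/y_\star)^j$. Expanding $\cosh$ as a power series,
$$\mathbb P(|Z+x|>z)=e^{-x^2/2}\,\mathbb E[\cosh(xZ)\mathbb 1\{|Z|>z\}]\le\delta\,e^{-x^2/2}e^{(1+2/y_\star)x^2/2}.\qquad\square$$

## C ANALYSIS OF THE ALGORITHMS

Assume (3) and $\rho\le3/8$. The constants $c$ and $C$ do not depend on $\eta$ or $A$.

### C.1 THE ALLOCATION

The clipping of $\hat v_j$ ensures that $\lambda_i/256\le\tilde\lambda_i\le256\lambda_i$. Also $\lambda_iT'/512+\ell\le m_i\le\lambda_iT'/512+2\ell$. So for all possible values of the $\hat v_j$,
$$2m_i\le\tilde\lambda_iT'+4\ell\le N_i\le2^{17}m_i.\tag{9}$$
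The total number of pulls is at most $G\ell+T'+G(4\ell+1)\le T$. When $s_i>0$, (9) also gives
$$N_iW^2\ge z^2\tilde v_i\Big(1+\frac{4\ell}{\tilde\lambda_iT'}\Big)\Big(1+\frac{G\ell}T\Big)\ge z^2\tilde v_i(1+g),\qquad g:=\frac{2^{-15}\ell}{m_i}+\frac{G\ell}T\le\frac12.\tag{10}$$

### C.2 A COVERAGE BOUND FOR BOTH ALGORITHMS

Fix an arm $i$, drop its index, and normalize $\mu=0$ and $\sigma=1$. Condition on the first round for all arms and on the second round for all other arms. Assume that the event $\mathcal E$ of Lemma 1 holds for arm $i$. We assume nothing about the estimates of the other arms. On $\mathcal E$,
$$\eta^2m/4\le b^2\le8\eta^2m,\qquad b^2\ge\eta^2AM^2\ge64M^2.\tag{11}$$

Let $\omega$ be the probability of flagging a given reward: $\omega=0$ for Algorithm 1, and $\omega=(U/b)^4$ for Algorithm 2. Put
$$p=\mathbb E\omega\le2/b^2,\qquad\vartheta=-m\log(1-p).$$
Write $\mathbb E'$ for expectation when the arm's new rewards are i.i.d. with density $(1-\omega)/(1-p)$ relative to $\mathcal D$. This is the law of an unflagged reward. Let $\mathrm{err}$ be the conditional miscoverage probability. Conditioning on the absence of flags on this arm, first in round 2 and then in round 3, gives
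$$\mathrm{err}\le\mathbb E'\big[e^{-\vartheta N/m}\,\mathbb 1\{|\hat\mu|>W\}\big],\tag{12}$$
where $W$ is the finite width computed in step 4.

Under $\mathbb E'$, define
$$v=\mathrm{Var}\,U,\qquad\tau^2=\mathrm{Var}\,\psi(U),\qquad\kappa=\mathbb E'(U_1-U_2)^4,\qquad\beta=a+\mathbb E'\psi(U),$$
$$h^2=\frac{16\kappa+M^2}m,\qquad\beta_0=\frac{\sqrt m\,\beta}\tau,\qquad w_0^2=\frac{z^2(1+g)v}{\tau^2}.$$

**Proposition 2.** *If $\beta_0^2\le1/\delta$, then for some $t_0\in[2^{-17},1/2]$,*
$$\mathrm{err}\le e^{-\vartheta/t_0}\,\mathbb P\big(|Z+\beta_0/\sqrt{t_0}|>w_0\big)+C\big(h^2+h|\beta_0|\big).$$

*Proof.* We may assume $h\le1$.

**Step 1: the bulk provides regularity.** On the bulk, $|X-a|\le2M\le b/4$. So there $U=X-a$ and $\omega\le1/256$. For two bulk rewards, the last factor in (6) is at least $15/16$. By (4), $\mathbb E'V\ge1/2$. Since clipping and $\psi$ are $1$-Lipschitz,
$$\tfrac12\le v\le\tfrac1{1-p}\le\tfrac32,\qquad0.43\le(15/16)^2\,\mathbb E'V\le\tau^2\le v.$$

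Let $\xi_j=(\psi(U_j)-\mathbb E'\psi(U))/\tau$. By Jensen's inequality, $\mathbb E'\xi_1^4\le\kappa/\tau^4\le16\kappa$. Thus $\gamma_0:=\mathbb E'\xi_1^3/\sqrt m$ satisfies $|\gamma_0|\le h$.

When both rewards lie in the bulk, $|\xi_1-\xi_2|\le4M$. This event contributes at least $0.86/\tau^2\ge1/2$ to $\mathbb E'(\xi_1-\xi_2)^2$. We have $1-\cos x\ge x^2/3$ for $|x|\le2$. So for $|y|\le1/(2M)$,
$$1-|\chi(y)|^2=\mathbb E'\big[1-\cos(y(\xi_1-\xi_2))\big]\ge y^2/6.$$
Therefore Lemma 3 applies with $\nu=5Ms/\tau\in[2M,30M]$.

**Step 2: integrating out the third round.** Let
$$S=\frac1{\sqrt m}\sum_{j\le m}\xi_j,\qquad D=\hat v-v,\qquad t=\frac mN,\qquad R=\frac{\sum_{m<j\le N}\xi_j+\nu\zeta}{\sqrt{N-m}}.$$
Then
$$\sqrt N\hat\mu/\tau=\sqrt t\,S+\sqrt{1-t}\,R+\beta_0/\sqrt t.$$

Suppose $|D|\le1/4$. Then $\hat v\in[1/4,2]\subseteq[s^2/32,8s^2]$, so $\tilde v=v+D$. By (10),
$$\sqrt NW/\tau\ge w(D):=w_0\sqrt{1+D/v}\in[z/2,5z].$$
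Moreover, $N=\lceil n(D)\rceil$, where
$$n(D)=T'\,\frac{v+D}{v+D+\sum_{j\ne i}\tilde v_j}+4\ell.$$
Differentiation gives $|n'|\le4n$ and $|n''|\le32n$. Put $t(D)=m/n(D)$ and $t_0=t(0)$. By (9), $t(D)\in[2^{-17},1/2]$. The first two derivatives of $t(\cdot)$ and $w(\cdot)$ are bounded by $C$, and $|t-t(D)|\le1/m\le h^2$.

Treating its arguments as free variables, define
$$\Psi(x,\beta,\gamma,t,w)=e^{-\vartheta/t}\big[1-\Phi_{\gamma'}(e_+)+\Phi_{\gamma'}(e_-)\big],$$
where
$$\gamma'=\gamma\sqrt{\frac t{1-t}},\qquad e_\pm=\frac{\pm w-\sqrt t\,x-\beta/\sqrt t}{\sqrt{1-t}}.$$
Let $Q$ be the conditional expectation of the integrand in (12) given the second round. Since $N-m\ge m$, Lemma 3 gives
$$Q\le\Psi(S,\beta_0,\gamma_0,t,w(D))+Ch^2.$$

**Step 3: expansion.** Consider the region $x\in\mathbb R$, $\beta^2\le1/\delta$, $|\gamma|\le1$, $t\in[2^{-17},1/2]$, $w\in[z/2,5z]$. On it, $\Psi$ and its partial derivatives up to order eight are bounded by $C$, uniformly in $\vartheta\ge0$. Indeed, $\vartheta^je^{-\vartheta/t}$ is bounded, each power of $x$ produced by differentiation is multiplied by $\phi(e_\pm)$, and $|x|\le C(1+|e_\pm|)$.

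Define functions of $x$ by
$$f_0=\Psi,\qquad f_1=\partial_\gamma\Psi,\qquad f_2=t'(0)\,\partial_t\Psi+w'(0)\,\partial_w\Psi,$$
each evaluated at $(x,\beta_0,0,t_0,w_0)$. Taylor's theorem in $(\gamma_0,D)$ gives
$$Q\le f_0(S)+\gamma_0f_1(S)+Df_2(S)+C(h^2+D^2).\tag{13}$$
After enlarging $C$, the right side is at least $1$ whenever $|D|>1/4$. So (13) holds for every value of $D$.

**Step 4: parity.** We have $\Phi_{-\gamma}(-x)=1-\Phi_\gamma(x)$. Hence $\Psi$ is unchanged when $(x,\beta,\gamma)$ is replaced by $(-x,-\beta,-\gamma)$. If $\beta_0$ is replaced by $0$, the functions $f_0'''$, $f_1$ and $f_2'$ therefore become odd. The derivative bounds then give
$$|\mathbb Ef_0'''(Z)|+|\mathbb Ef_1(Z)|+|\mathbb Ef_2'(Z)|\le C|\beta_0|.$$

Apply Lemma 4 with $d_j=\frac12(U_{2j-1}-U_{2j})^2-v$, for which $\mathbb E'd_1^2\le\kappa/4$. It shows that each of
$$\mathbb E'f_0(S)-\mathbb Ef_0(Z),\qquad\gamma_0\,\mathbb E'f_1(S),\qquad\mathbb E'[Df_2(S)]$$
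has modulus at most $C(h^2+h|\beta_0|)$. Also $\mathbb E'D^2\le2h^2$. Finally,
$$\mathbb Ef_0(Z)=e^{-\vartheta/t_0}\,\mathbb P\big(|Z+\beta_0/\sqrt{t_0}|>w_0\big).$$
Taking expectations in (13) completes the proof. $\square$

By Lemma 1, honesty follows once we show that $\mathrm{err}\le\delta-3\varepsilon$ on $\mathcal E$. We will use
$$g\ge2^{-15}AM^2/m+A\varepsilon.\tag{14}$$

### C.3 PROOF OF THEOREM 1

**Coverage.** Here $\vartheta=0$ and $\mathbb E'=\mathbb E$. The function $x\mapsto\mathbb P(|Z+x|>w_0)$ is even and has a bounded second derivative. So Proposition 2 gives
$$\mathrm{err}\le\mathbb P(|Z|>w_0)+C(h^2+\beta_0^2).$$
This also holds trivially when $\beta_0^2>1/\delta$.

Let $q=\kappa/(24b^2)$. Since $\kappa\le8b^2v\le8b^2$, we have $q\le1/3$. Lemma 2 gives $v/\tau^2\ge1+q$, and hence $w_0^2\ge z^2(1+g+q)$. By Lemma 2 and (11),
$$h^2\le C\eta^2q+\frac{M^2}m,\qquad\beta_0^2\le C\Big(\frac{\rho q}{\eta^2}+\frac{M^2}{\eta^4m}\Big).$$
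So there are $c_1,C_1>0$, depending only on $\delta$, with
$$\mathrm{err}\le\delta-c_1(g+q)+C_1\Big(\eta^2+\frac\rho{\eta^2}\Big)q+\frac{C_1M^2}{\eta^4m}.$$
Choose $\eta^2=\min\{c_1/(2C_1),1/2\}$ and $\rho_0=\eta^4$. For $\rho\le\rho_0$, the total coefficient of $q$ is nonpositive. By (14), a large enough $A$ now gives $\mathrm{err}\le\delta-3\varepsilon$.

**Width.** For every outcome of the first round, the conditional mean of $\hat v$ is $\mathrm{Var}\,U\le1$. On $\mathcal E$ we have $s^2/32\le1/4$, and $\hat v$ dominates an average of $m/2\ge\ell$ copies of $V$. So by (5), the conditional probability that $\hat v<s^2/32$ is at most $\varepsilon$. Using Lemma 1 on $\mathcal E^c$,
$$\mathbb E\tilde v\le\mathbb E\hat v+\tfrac1{32}\mathbb E\big[s^2\mathbb 1\{\hat v<s^2/32\}\big]\le1+2\varepsilon.$$
Undoing the normalization and summing over the arms,
$$\frac{\mathbb E[W^2]}{z^2}\le\frac{\|\Sigma\|_2^2}T\cdot\frac{(1+2\varepsilon)(1+G\ell/T)}{1-6G\ell/T}\le\frac{\|\Sigma\|_2^2}T\Big(1+\frac{CG\ell}T\Big).\qquad\square$$

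### C.4 PROOF OF THEOREM 2

**Coverage.** Fix $y$ with $\rho/(1-\rho)<y<y_\star$. We take $A\ge1/\delta$, so that (3) gives $3\varepsilon\le\delta/2$. If $\vartheta>1/\delta$, then (12) gives $\mathrm{err}\le e^{-1/\delta}\le\delta/2$, which suffices. So assume $\vartheta\le1/\delta$.

Every unflagged reward satisfies $U=X-a$. Let $\rho'=\mathbb E[X^2\omega]$, so that $\rho'\le\rho+(2M/b)^4$. By Cauchy–Schwarz,
$$\beta^2=\frac{(\mathbb E[X\omega])^2}{(1-p)^2}\le\frac{p\rho'}{(1-p)^2},\qquad\tau^2=\frac{1-\rho'}{1-p}-\beta^2\ge\frac{1-\rho'-p}{(1-p)^2}.$$
By (11), we have $\rho'/(1-\rho'-p)\le y$ once $\eta^2A$ is large enough. Then
$$\beta_0^2\le y\,mp\le y\vartheta\le1/\delta.$$

Next, $\kappa\le16\,\mathbb E'U^4\le32b^4p$. So (11) gives $h^2\le C\eta^4\vartheta+M^2/m$. Using $h|\beta_0|\le\eta^2\beta_0^2+h^2/\eta^2$,
$$h^2+h|\beta_0|\le C\Big(\eta^2\vartheta+\frac{M^2}{\eta^2m}\Big).$$

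Here $w_0^2=z^2(1+g)$, and both $\vartheta/t_0$ and $|\beta_0|/\sqrt{t_0}$ are at most $C$. By Lemma 5, the main term in Proposition 2 is therefore at most
$$\delta\,e^{-(1-y/y_\star)\vartheta/t_0}-cg.$$
So there are $c_1,C_1>0$, depending only on $\delta$, with
$$\mathrm{err}\le\delta-c_1(1-y/y_\star)\vartheta-c_1g+C_1\eta^2\vartheta+\frac{C_1M^2}{\eta^2m}.$$
Choose $\eta^2\le c_1(1-y/y_\star)/C_1$, and then choose $A$ large. By (14), $\mathrm{err}\le\delta-3\varepsilon$.

**Efficiency.** Fix an instance and let $T\to\infty$. With probability tending to one, $\mathcal E$ holds for every arm. Then $b_i^2\ge c'T$ for some $c'>0$ depending on the instance. The conditional probability of a flag on arm $i$ is thus at most
$$\mathbb E\Big[T\min\Big\{1,\frac{(|X-\mu_i|+\sigma_i)^4}{(c'T)^2}\Big\}\Big].$$
The integrand tends to zero and is dominated by $(|X-\mu_i|+\sigma_i)^2/c'$. So this probability tends to zero.

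On $\mathcal E$ we also have $\tilde v_i\le\max\{\hat v_i,\sigma_i^2/4\}$. The estimate $\hat v_i$ is at most the same average formed from unclipped rewards, which tends to $\sigma_i^2$ in probability. Since $G\ell/T\to0$, efficiency follows. $\square$

## D LOWER BOUNDS

### D.1 GAUSSIAN POSTERIORS

The function $F(x)=\mathbb P(Z^2\le x)$ has $F''<0$ and $F'(z^2)=\alpha:=\phi(z)/z$. For $x\ge0$, define
$$J(x,d)=1-\delta+\alpha(x-z^2)-\mathbb P(|Z-d|\le\sqrt x).$$
Then $J(x,d)\ge J(x,0)\ge c\min\{(x-z^2)^2,1\}$. Moreover, $J(x,d)\to0$ forces $(x,d)\to(z^2,0)$.

Draw the instance from a prior supported on the class. Suppose that, given the history and the policy's randomness, $\mu_i$ is Gaussian with mean $\bar\mu_i$ and variance $1/P_i$. Put $d_i=\sqrt{P_i}(\hat\mu_i-\bar\mu_i)$. Averaging the coverage over the prior shows that an honest policy satisfies
$$\mathbb EJ(P_iW^2,d_i)\le\alpha\big(\mathbb E[P_iW^2]-z^2\big).\tag{15}$$
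The basic example is an arm $\mathcal N(\mu_i,\sigma_i^2)$ with independent prior $\mu_i\sim\mathcal N(0,\sigma_i^2)$. We call this a *Gaussian arm of variance $\sigma_i^2$*. Under any adaptive policy it has $P_i=(n_i+1)/\sigma_i^2$.

**Lemma 6.** *In this setting, suppose an honest policy satisfies $\bar P\,\mathbb E[W^2]\le z^2(1+r)$ for constants $\bar P>0$ and $r\ge0$. Then*
$$\mathbb E(1-P_i/\bar P)_+\le C\big(r+\mathbb P(P_i>\bar P)\big).$$

*Proof.* Put $x=\bar PW^2$ and $u=\min\{1,P_i/\bar P\}$. We have
$$c(1-u)\le J(ux,0)+\alpha(1-u)x=1-\delta+\alpha(x-z^2)-F(ux).$$
For the inequality, use the term $J(ux,0)$ when $x<z^2/2$ and the other term otherwise. Honesty gives $\mathbb EF(ux)\ge1-\delta-\mathbb P(P_i>\bar P)$. Take expectations. $\square$

We will use the following consequence. Suppose $r(\pi)\le r$, where $1/T\le r\le1$. Let arm 1 be a Gaussian arm of variance $1$, and let the other arms have fixed laws of total variance at most $1/T$. Lemma 6 with $\bar P=T+1$ gives $\mathbb E[T-n_1]\le CrT$. So if $G\ge2$, some arm $j\ge2$ satisfies
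$$\mathbb En_j\le C_2\,rT/G,\tag{16}$$
where $C_2$ depends only on $\delta$.

### D.2 PROOF OF THEOREM 3

Suppose such policies exist. Take $G$ Gaussian arms of variance $1$, which lie in the class, and put $n=T/G$. By dominated convergence, $\sqrt nW\le z+o_{\mathbb P}(1)$ also holds under the prior. So $W'=\min\{W,2z/\sqrt n\}$ has average coverage at least $1-\delta-o(1)$, and $n\,\mathbb E[W'^2]\le z^2+o(1)$.

Inequality (15) holds for $W'$ up to an additive $o(1)$. Sum it over the arms and use $\sum_iP_i\le T+G$. This gives $\sum_i\mathbb EJ(P_iW'^2,d_i)\to0$. Hence $P_iW^2\to z^2$ and $d_i\to0$ in probability. Summing the first limit over $i$ gives $nW^2\ge z^2-o_{\mathbb P}(1)$. Consequently,
$$\sqrt nW\to z\ \text{ and }\ n_1/n\to1\ \text{ in probability},\qquad\sqrt n(\mu_1-\hat\mu_1)\to Z\ \text{ in distribution}.$$

We now hide rare large values in arm 1, as in Bahadur and Savage [1956]. Choose $y>y_\star$ with
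$$\frac y{1+y}+\mathbb E[Z^2\mathbb 1\{|Z|>M\}]<\rho,$$
and fix $\theta>0$. Independently add $\sqrt{yn/\theta}$ to each reward of arm 1 with probability $\theta/n$. The variance tends to $1+y$, and the limiting tail fraction is at most the left side above. So for large $T$ the new law lies in $\mathcal P(M,\rho)$, for every $\mu_1$. Its mean is $\mu_1+\sqrt{y\theta/n}$.

Consider the runs in which no addition is observed. They show that the average miscoverage under the new law is at least
$$\mathbb E\Big[(1-\theta/n)^{n_1}\,\mathbb 1\big\{|\mu_1+\sqrt{y\theta/n}-\hat\mu_1|>W\big\}\Big]\longrightarrow e^{-\theta}\,\mathbb P\big(|Z+\sqrt{y\theta}|>z\big),$$
where the expectation is under the Gaussian prior. As $\theta\to0$, the limit equals $\delta+\theta\,(yz\phi(z)-\delta)+O(\theta^2)$. Since $y>y_\star$, it exceeds $\delta$ for small $\theta$. This contradicts honesty. $\square$

### D.3 PROOF OF THEOREM 4

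Let $e_k=3(2+\|Z\|_k)$ and $p=e_k^{2k/(k-2)}/K$. For large $K$ we have $p\le1/2$, and the class contains the Gaussians. Put
$$u=\frac{pT}G,\qquad r=\frac{\log u}{16C_2u}.$$
When $T/(GK)$ is large, $1/T\le r\le1$. It suffices to rule out $r(\pi)\le r$, so suppose that this holds.

**Some arm is rarely pulled.** Let arm 1 be a Gaussian arm of variance $1$. Let all other arms be uniform on $\{\pm\sigma_0\}$, where $\sigma_0^2=1/(GT)$. By (16) and Markov's inequality, some arm $j\ge2$ satisfies
$$\mathbb P(n_j\le n)\ge1/2,\qquad n:=2C_2rT/G.\tag{17}$$

**An alternative for that arm.** Set $\epsilon=(pT)^{-1/3}$ and $\Lambda^2=2/(p\epsilon)$, and draw $\theta\sim\mathcal N(0,\epsilon)$. Independently replace each reward of arm $j$, with probability $p$, by a *spike* $\Lambda(\theta+Z)$. Given $\theta$, the new reward $X$ has mean $p\Lambda\theta$, and
$$\mathrm{Var}\,X\ge\tfrac12p\Lambda^2(1+\theta^2),\qquad\|X-\mathbb EX\|_k\le2p^{1/k}\Lambda\big(1+|\theta|+\|Z\|_k\big).$$
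The second bound uses $\sigma_0\le1\le p^{1/k}\Lambda$. The ratio of the centered $k$-norm to the standard deviation is thus at most $e_kp^{1/k-1/2}=C_k$. So the law is in the class for every $\theta$. Also,
$$\mathbb E\|\Sigma\|_2^2\le2+p\Lambda^2(1+\epsilon)=p\Lambda^2(1+2\epsilon).$$

Spikes are almost surely distinguishable from $\pm\sigma_0$. If $H$ spikes are observed, the posterior of $\mu_j$ is Gaussian with
$$P_j=\frac{H+1/\epsilon}{(p\Lambda)^2}.$$
Take $\bar P=pT(1+2\epsilon)/(p\Lambda)^2$, so that $\bar P\,\mathbb E[W^2]\le z^2(1+r)(1+2\epsilon)^2$. The count $H$ is dominated by a $\mathrm{Bin}(T,p)$ variable, and $1/\epsilon=pT\epsilon^2$. So Chebyshev's inequality gives $\mathbb P(P_j>\bar P)\le\epsilon$. When $H=0$, we have $P_j/\bar P\le\epsilon^2\le1/2$. Lemma 6 therefore gives
$$\mathbb P(H=0)\le C(r+\epsilon)\le C(r+u^{-1/3}).$$

On the other hand, couple the two runs so that they agree until the first spike. By (17),
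$$\mathbb P(H=0)\ge\tfrac12(1-p)^n\ge\tfrac12e^{-2pn}=\tfrac12u^{-1/4}.$$
The two bounds contradict each other for large $u$. $\square$

### D.4 PROOF OF THEOREM 5

Suppose $r(\pi)\le r:=c_0\sqrt{G/T}$ for a small constant $c_0$, with $T$ large enough that $r\ge1/T$. The law of the first-round counts $m_1,\dots,m_G$ does not depend on the instance. So by (16), some arm $j\ge2$ has $\mathbb Em_j\le C_2rT/G$.

Let arms $1$ and $j$ be Gaussian arms of variances $1$ and $y\in[1,2]$. Give the other arms fixed Gaussian laws of total variance at most $1/T$. Since $P_1+yP_j\le T+2$, inequality (15) gives
$$\mathbb EJ(P_1W^2,0)+y\,\mathbb EJ(P_jW^2,0)\le Cr.$$
So with probability at least $0.9$, both $P_1W^2$ and $P_jW^2$ are within $C\sqrt r$ of $z^2$. On that event,
$$\Big|\frac{n_j+1}{n_1+1}-y\Big|\le C_3\sqrt r,$$
where $C_3$ depends only on $\delta$.

Put $\Delta=3C_3\sqrt r\le1$. The laws of the final counts under $y=1$ and $y=1+\Delta$ then have total variation distance at least $0.8$. But these counts depend only on the first round and the policy's randomness. Each first-round pull of arm $j$, and the prior draw of $\mu_j$, contributes at most $\Delta^2/4$ to the Kullback–Leibler divergence. The total is at most
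$$(\mathbb Em_j+1)\Delta^2/4\le C(c_0^2+c_0).$$
For small $c_0$, this contradicts Pinsker's inequality. $\square$

### D.5 PROOF OF PROPOSITION 1

In the first instance, both arms are Rademacher. In the second, independently add a symmetric spike $\pm H$ to each reward of arm 1 with probability $1/(2T)$. This raises its variance by $\Delta=H^2/(2T)$. Taking $H=T^{1/k}$ gives a law in $\mathcal H(k,2)$. Taking $H=\sqrt{\rho T}$ gives a law in $\mathcal P(M,\rho)$. In both cases $\Delta\le1$.

With probability at least $1/2$ no spike occurs, and the coupled runs have the same counts. By Cauchy–Schwarz, the two realized surrogate regrets then sum to at least
$$\frac1{n_2}+\frac{1+\Delta}{n_1}-\frac{4+\Delta}T\ge\frac{2\sqrt{1+\Delta}-2}T\ge\frac{4\Delta}{5T}.$$
Both regrets are always nonnegative. So one of them has expectation at least $\Delta/(5T)$. $\square$
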